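# When one is better than two: optimal binary rating scales for noisy users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online platforms can influence their ratings through the wording of the questions they ask. Recent work shows that using different rating scales for different users improves item rankings, provided that the platform can make response curves arbitrarily steep. We study noisy users, for whom rewording a question shifts a sigmoid response curve but cannot steepen it. First, we derive an exact product formula for the ranking error, which shows that ratings always have diminishing returns. Next, we prove that for broad classes of quality distributions the advantage of multiple scales is reversed: for every number of ratings, the unique optimal design asks all users the same question. This holds, for example, whenever the items' approval rates follow a bounded Beta density, however inflated. Within the Beta family, a constant-factor gain from a second scale appears exactly when a shape parameter falls below $3/4$. Finally, we determine the optimal error, up to universal constants, for every sigmoid slope $a\ge1$ and every schedule of adaptive batches.

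## 1 Introduction

Platforms rank products, sellers and videos by their ratings, and these ratings depend on what users are asked. Garg and Johari [1] model a binary question by a *rating scale* $\beta$, where $\beta(\theta)$ is the probability that an item of quality $\theta$ is rated positively. Shan, Sun and Wang [2] let each of an item's $k$ ratings use its own scale. They show that any nontrivial scale is improved by splitting it in two. They also show that evenly spaced step functions achieve the optimal ranking error $1/(k+1)$, and that adaptivity lowers it to $2^{-k}$.

These designs change two things at once: the questions become different, and they become sharper. Splitting doubles the slope of a scale, and step functions remove noise altogether. A platform can make a question stricter, but it has little control over how much its users disagree. The authors of [2] suggest sigmoid scales of finite slope as a realistic model and leave its analysis open. We ask:

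> *If a platform can choose how strict its questions are, but not how noisy its users are, when should it use more than one rating scale, and how much does it gain?*

**Overview of results.**

- The ranking error is an average of products with one factor per rating (Theorem 1). Hence, for every quality distribution and weight function, the error is log-convex in the design and the platform objective is submodular.

- Our main result is that one scale is often better than any combination of scales (Theorem 2). It covers all sufficiently log-concave quality distributions and all bounded Beta distributions of approval rates, including the introductory example $\beta(\theta)=\theta$ of [2]. The result is exact, holds for every $k$, and allows any rule for aggregating the responses.

- Some such condition is needed. We characterize when multiple scales gain a constant factor as $k\to\infty$. For Beta distributions the transition is at shape parameter $3/4$ (Theorem 4).

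- For the sigmoid scales of slope $a$ suggested in [2], we find the order of the optimal error under every batch schedule (Theorem 5). The rate $1/k$ requires a slope of order $k$, and the rate $2^{-k}$ requires a slope of order $2^k$.

## 2 Related work

**Rating system design.** We use the objective of [1, 2]. The splitting proof in [2] rests on an inequality $\mathbb P[D=d]\ge r^d\,\mathbb P[D=-d]$ for the difference $D$ of two items' scores. Our starting point is that for sigmoid scales this is an equality, with the same $r$ for every question.

**Test design.** Our response model is the Rasch model [3]. Whether a test should use questions of equal or varied difficulty is a classical problem, studied through numerical examples and approximations [4, 5]. Bayesian design theory treats criteria built from Fisher information, for which one-point designs can be optimal [6, 7]. Such criteria are convex by construction, but describe accuracy only in large samples. We borrow the tangent argument behind the equivalence theorem of that theory [8], and the criterion in Theorem 4 is of this classical type. Theorem 1 is what makes the argument available for the exact ranking error.

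**Identical thresholds.** McDonnell et al. [9] found numerically that identical thresholds maximize mutual information when the noise is large. Related theorems in sensor networks are asymptotic [10] or use Fisher information [11]. The closest exact result we know is due to Dong, Durfee and Rogers [12]. In our language, their privacy composition theorem shows that equal thresholds are optimal for testing between two known qualities. With a continuum of qualities, different pairs favor different thresholds, and the answer depends on the distribution. Kipnis and Duchi [13] compare adaptive and non-adaptive one-bit estimation in large samples.

**Diminishing returns.** The value of information is not concave in general [14]. Mutual information is a known exception for conditionally independent signals [15]. Theorem 1 shows that ranking accuracy in the Rasch model is another.

## 3 Problem formulation

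An item has a quality quantile $\theta$, uniform on $[0,1]$, and a *utility* $x=x(\theta)$ that is strictly increasing in $\theta$. The utility has a density $f$ on $\mathbb R$.

**Rating scales.** A question is a threshold $\tau\in\mathbb R$. A user answers positively when $x$ plus independent standard logistic noise exceeds $\tau$. The resulting scale is
$$\beta_\tau(\theta)=\sigma(x(\theta)-\tau),\qquad \sigma(z)=\frac1{1+e^{-z}}.$$
Thus rewording a question multiplies every item's odds of a positive rating by the same factor. We call $\beta_\tau(\theta)$ the item's *approval rate* under question $\tau$. The sigmoid scales of slope $a$ in [2] are the case $x(\theta)=a\theta$.

**Platform objective.** A *design* is a list $\tau_1,\dots,\tau_k$, and every item receives one rating under each entry. Let $n(x)$ be the number of positive ratings of an item. For $x_1<x_2$, define
$$P_k(x_1,x_2)=\mathbb P[n(x_1)<n(x_2)]-\mathbb P[n(x_1)>n(x_2)].$$
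Given a weight function $w\ge0$ of finite, positive total weight, the objective and the *error* are
$$W_k=2\int_{x_1<x_2}w\,P_k\,f(x_1)f(x_2)\,dx_1dx_2,\qquad \mathcal E=2\int_{x_1<x_2}w\,(1-P_k)\,f(x_1)f(x_2)\,dx_1dx_2 .$$
The *Kendall objective* is $w\equiv1$, for which $\mathcal E=1-W_k$. We write $\mathcal E_k^{\rm multiple}$ for the infimum of the error over all designs, and $\mathcal E_k^{\rm single}$ for the infimum over designs with $\tau_1=\dots=\tau_k$.

**Aggregation.** It is well known that counting loses nothing in this model. If response vectors $\omega,\omega'$ have counts $n,n'$, then their probabilities satisfy
$$p_\omega(x_1)\,p_{\omega'}(x_2)=e^{(x_2-x_1)(n'-n)}\,p_{\omega'}(x_1)\,p_\omega(x_2).$$
So ranking by the count maximizes $P_k$ for all pairs at once. Our optimal designs therefore remain optimal when scales and aggregation rule are chosen jointly.

## 4 Structural result: ratings have diminishing returns

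**Theorem 1.** *For every design, every $x$ and every $\delta>0$,*
$$1-P_k(x-\delta,x+\delta)=\frac1\pi\int_0^\pi\frac{\sinh\delta}{\cosh\delta-\cos\phi}\prod_{i=1}^k R_{\tau_i}\,d\phi,\qquad R_\tau:=\frac{\cosh(x-\tau)+\cos\phi}{\cosh(x-\tau)+\cosh\delta}\in[0,1].$$
*Consequently, for every $f$ and $w$:*

1. *the objective is a monotone submodular function of the set of ratings;*
2. *if $\ell$ questions are used $n_1,\dots,n_\ell$ times, the error extends to a nonincreasing log-convex function of $(n_1,\dots,n_\ell)\in[0,\infty)^\ell$.*

*Proof.* Let $U$ be the rating of the better item minus that of the worse item under question $\tau$. With $Z=2\cosh(x-\tau)+2\cosh\delta$,
$$\mathbb P[U=\pm1]=e^{\pm\delta}/Z,\qquad \mathbb P[U=0]=2\cosh(x-\tau)/Z.$$
Hence $\mathbb E[e^{(\mathrm i\phi-\delta)U}]=R_\tau$. Let $D$ be the difference of the two counts and put $c_d=e^{-\delta d}\,\mathbb P[D=d]$. By independence, $\prod_iR_{\tau_i}=\sum_dc_de^{\mathrm id\phi}$. This function is even in $\phi$, so $c_d=c_{-d}$, and
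$$1-P_k=\mathbb P[D=0]+2\,\mathbb P[D<0]=\sum_dc_de^{-\delta|d|}.$$
The formula follows from Parseval's identity, because $\sum_de^{-\delta|d|}e^{\mathrm id\phi}=\sinh\delta/(\cosh\delta-\cos\phi)$.

Integrating over pairs gives $\mathcal E=\int\prod_iR_{\tau_i}\,d\mu$ for a finite measure $\mu\ge0$ that does not depend on the design. Adding a rating $\tau$ gains $\int(1-R_\tau)\prod_iR_{\tau_i}\,d\mu$, which is nonnegative and shrinks as the design grows. The function $\int\prod_jR_{\tau_j}^{n_j}\,d\mu$ is nonincreasing, and it is log-convex by Hölder's inequality. ∎

For a pool of $\ell$ questions, a platform can therefore solve a convex program over $\sum_jn_j=k$ and round each $n_j$ up. The result uses at most $k+\ell-1$ ratings and is at least as accurate as every design from the pool with $k$ ratings.

The following coordinates will be convenient. Put
$$A=\sinh^2\tfrac\delta2,\qquad B=\sin^2\tfrac\phi2,\qquad t_\tau=\tanh\tfrac{x-\tau}2,\qquad s_\tau=1-t_\tau^2,$$
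and let $F(x,A)=w(x-\delta,x+\delta)f(x-\delta)f(x+\delta)$. Then
$$\mathcal E=\int\prod_{i=1}^kR_{\tau_i}\,d\mu,\qquad R_\tau=\frac{1-Bs_\tau}{1+As_\tau},\qquad d\mu=\frac{4F(x,A)}{A+B}\,dx\,dA\,\frac{dB}{\pi\sqrt{B(1-B)}}. \tag{1}$$
We abbreviate $s=s_0$ and $y=t_0$, so that $s=1-y^2$ and $dy=\frac s2\,dx$.

## 5 Global result: one is better than two

### 5.1 Any number of ratings

**Theorem 2.** *Consider the Kendall objective, and suppose that one of the following holds.*

- *(a) The function $f(x)e^{x^2/4}$ is log-concave.*
- *(b) Under some question, the approval rate of a random item is $\mathrm{Beta}(\alpha_1,\alpha_2)$ with $\alpha_1,\alpha_2\ge1$.*
- *(c) The density $f$ is symmetric and supported on an interval of length at most $7/4$.*

*Then for every $k$ there is a unique optimal design, and it uses the same scale for all $k$ ratings.*

Case (a) includes Gaussian utilities with standard deviation at most $\sqrt2$, and their truncations to any interval. Case (b) includes $\beta_0(\theta)=\theta$, where approval rates are spread evenly from 0% to 100%. It also includes inflated markets such as $\mathrm{Beta}(99,1)$, where 99% of ratings are positive. Such a platform may well need a different question, but it should not use two. Case (c) includes the sigmoid scales of [2] with $a\le7/4$.

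There is no conflict with the splitting theorem of [2], whose two half-scales are steeper than the original and so are unavailable here.

Cases (a) and (b) follow from a criterion that applies to any weight function. Translate utilities so that a best single threshold is $0$, and define
$$h(x)=\frac1{s(x)}\int_0^\infty\frac{F(x,A)}{(1+As(x))^{k+1}}\,dA. \tag{2}$$

**Proposition 3.** *For any $f$, $w$ and $k$, if $h$ is unimodal, then $(0,\dots,0)$ is the unique optimal design.*

To interpret $h$, let $\rho=f/s$. Then $4\rho(x)$ is the density of approval rates at the point $\sigma(x)$. Since $s(x-\delta)s(x+\delta)=s^2/(1+As)^2$, the substitution $u=As$ gives, for the Kendall objective,
$$h(x)=\int_0^\infty\frac{\rho(x-\delta)\rho(x+\delta)}{(1+u)^{k+3}}\,du,\qquad \sinh\tfrac\delta2=\sqrt u\,\cosh\tfrac x2. \tag{3}$$
So $h$ is a smoothed version of the squared histogram of approval rates. *A second scale can help only if this smoothed histogram has more than one peak.*

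The proofs are in Appendices A.1 and A.2. Proposition 3 takes four steps. *Step 1: linearization.* The product formula bounds the error of any design below by a sum of one-dimensional terms, one per threshold. *Step 2: the flat histogram.* For constant $h$, we decompose each term into level sets. The resulting integrals are elementary and have the right sign, which handles all $k$ at once. *Step 3: a monotone ratio.* We compare the marginal effect of moving a threshold at $\tau$ with that of moving one at $0$. *Step 4: unimodal histograms.* A sign-change argument passes from constant $h$ to unimodal $h$.

### 5.2 Many ratings

When qualities are dispersed enough, multiple scales regain their advantage.

**Theorem 4.** *Consider the Kendall objective, and let $f$ be log-concave with $\int e^{|x|/4}f<\infty$. Translate utilities so that $\tau=0$ minimizes $\int f^2s_\tau^{-1/2}dx$, and put $J(\tau)=\int f^2s^{-3/2}s_\tau\,dx$.*

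1. *If $J(\tau)\le J(0)$ for all $\tau$, then $\mathcal E_k^{\rm multiple}/\mathcal E_k^{\rm single}\to1$.*
2. *Otherwise there is $\varepsilon>0$ such that two scales achieve error at most $(1-\varepsilon)\mathcal E_k^{\rm single}$ for all large $k$.*

*For $\mathrm{Beta}(\alpha_1,\alpha_2)$ approval rates with $\alpha_1,\alpha_2>1/4$, the first alternative holds if and only if $\min\{\alpha_1,\alpha_2\}\ge3/4$. The second holds for Gaussian utilities with standard deviation at least $2$, and for sigmoid scales with $a\ge5$.*

The proof is in Appendix A.3. In particular, the constant $1$ in Theorem 2(b) cannot be lowered below $3/4$, and the Gaussian constant $\sqrt2$ cannot be raised to $2$.

## 6 Designing adaptive rating scales under noise

We now take $x(\theta)=a\theta$ and let ratings arrive in $m$ batches of sizes $b_1,\dots,b_m\ge1$. The thresholds in a batch may depend on the item's responses in earlier batches. The platform may rank response sequences in any order. Put $M_j=\prod_{i\le j}(b_i+1)$, with $M_0=1$.

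**Theorem 5.** *For every $a\ge1$ and every batch schedule, the optimal Kendall error is within universal constant factors of*
$$\frac1{M_m}+\frac1{\sqrt V},\qquad V:=a\sum_{j=1}^mb_j\min\{a,M_{j-1}\}.$$

The first term is the noiseless error, found in [2] for equal batches. The second is the cost of noise. The two extreme schedules give:

| Design | No noise [2] | Slope $a$, up to constants |
|---|---|---|
| Non-adaptive | $\dfrac1{k+1}$ | $\dfrac1k+\dfrac1{\sqrt{ak}}$ |
| Fully adaptive | $2^{-k}$ | $2^{-k}+\dfrac1{a\sqrt{1+(k-\log_2a)_+}}$ |

So the linear gain from multiple scales lasts for about $a$ ratings, and the exponential gain from adaptivity lasts for about $\log_2a$ ratings.

The lower bound limits how fast the law of the responses can vary with $x$. The upper bound runs the search of [2] down to the noise level and then switches to maximum likelihood. The full proof is in Appendix A.4.

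## 7 Conclusion and discussion

With noisy users, the benefit of multiple scales depends on the distribution of approval rates, which a platform can estimate. Inflation alone does not justify a second question. Strong polarization does, and then Theorem 1 turns the choice of questions into a convex program.

**Limitations.** The exact results use logistic noise with a common slope for all questions. As in [2], every item receives the same design. Theorem 2 concerns non-adaptive designs and does not rule out gains from adaptivity.

**Open questions.** For Beta distributions with smaller parameter in $[3/4,1)$, we prove only that one scale is asymptotically optimal. The exact boundary for each $k$ remains open. So does an analogue of Theorem 2 for Gaussian noise, where the count is no longer a sufficient statistic.

## A Appendix

### A.1 Proof of Proposition 3

By (1), the single-scale error is continuous in $\tau$, is less than the total mass of $\mu$, and tends to that mass as $|\tau|\to\infty$. So a best single threshold exists.

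We regard $h$ as a function of $y\in(-1,1)$. Expectations $\mathbb E_B$ are over the arcsine law of $B$ in (1). Define
$$\kappa_\tau(y)=s_\tau t_\tau\,\mathbb E_B\!\left[\frac{(1-Bs)^k}{1-Bs_\tau}\right].$$
Substituting $B=1/(1+z^2)$ and writing $t=t_\tau$ gives
$$\kappa_\tau(y)=\frac2\pi(1-t^2)\int_0^\infty\left(\frac{z^2+y^2}{z^2+1}\right)^k\frac{t\,dz}{z^2+t^2}. \tag{4}$$
Thus $\kappa_\tau$ has the sign of $t$, the function $\kappa_0$ is odd, and $|\kappa_\tau|\le s_\tau\le e^{|\tau|}s$. Since $s/(1+As)\le1/(1+A)$ and $dA/(1+A)\le d\delta$, we also have
$$\int hs\,dy\le\tfrac12\iint F\,d\delta\,dx<\infty .$$
These bounds justify the uses of Fubini's theorem in Steps 1 and 4.

**Step 1: linearization.** By (1),
$$\log\frac{R_\tau}{R_0}=\int_{s_\tau}^{s}\frac{(A+B)\,dr}{(1+Ar)(1-Br)}\ \ge\ \frac{A+B}{1+As}\int_{s_\tau}^s\frac{dr}{1-Br}.$$
The inequality holds for both orientations of the integral, because $1/(1+Ar)$ decreases in $r$. Using $e^z\ge1+z$ and $\partial_\tau s_\tau=s_\tau t_\tau$, we get
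$$\prod_iR_{\tau_i}-R_0^k\ \ge\ -R_0^k\,\frac{A+B}{1+As}\sum_i\int_0^{\tau_i}\frac{s_\tau t_\tau}{1-Bs_\tau}\,d\tau .$$
Integrating against $\mu$ yields
$$\mathcal E(\tau_1,\dots,\tau_k)-\mathcal E(0,\dots,0)\ \ge\ -8\sum_{i=1}^k\int_0^{\tau_i}\left(\int_{-1}^1h\,\kappa_\tau\,dy\right)d\tau. \tag{5}$$
Inequality (5) does not use the optimality of $0$.

Next, $\partial_\tau R_\tau=-(A+B)s_\tau t_\tau/(1+As_\tau)^2$ is bounded by $1$ in absolute value. So we may differentiate the single-scale error under the integral, and its derivative at $0$ is $-8k\int h\kappa_0\,dy$. Since $0$ is a best single threshold,
$$\int_{-1}^1h\,\kappa_0\,dy=0. \tag{6}$$

It remains to prove that
$$\int_{-1}^1h\,\kappa_\tau\,dy<0\qquad\text{for all }\tau>0. \tag{7}$$
Indeed, the reflection $x\mapsto-x$ then gives the opposite sign for $\tau<0$, so the right side of (5) is positive unless every $\tau_i=0$.

Fix $\tau>0$, and put $c=\tanh(\tau/2)$ and $\gamma=\sqrt{1-c^2}$. Then
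$$t=\frac{y-c}{1-cy},\qquad 1-t^2=\frac{\gamma^2(1-y^2)}{(1-cy)^2}. \tag{8}$$

**Step 2: the flat histogram.**

**Lemma 6.** $\int_{-1}^1\kappa_\tau\,dy<0$.

*Proof.* We use the decomposition
$$(1-Bs)^k=\int_0^1\mathbf 1[Bs<\eta^2]\;2k\eta(1-\eta^2)^{k-1}\,d\eta.$$
The event $Bs<\eta^2$ is $z>z_\eta:=\sqrt{(1-\eta^2-y^2)_+}\,/\eta$. By (4), it suffices to show that
$$\Psi(\eta):=\int_{-1}^1(1-t^2)\arctan\frac t{z_\eta}\,dy<0\qquad\text{for }0<\eta<1,$$
where $\arctan(t/0)=\frac\pi2\operatorname{sign}t$.

For fixed $y\ne c$, the arctangent is monotone and absolutely continuous in $\eta$, and tends to $0$ as $\eta\to0$. By Fubini's theorem, $\Psi$ is absolutely continuous, $\Psi(0+)=0$, and we may differentiate under the integral.

Only $y^2<1-\eta^2$ contributes to the derivative. There, with $v=1-cy$,
$$\partial_\eta z_\eta=-\frac{s}{\eta^3z_\eta},\qquad z_\eta^2+t^2=\frac{s\,(v^2-\eta^2\gamma^2)}{\eta^2v^2},$$
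and so
$$\partial_\eta\arctan\frac t{z_\eta}=\frac{t\,v^2}{(v^2-\eta^2\gamma^2)\sqrt{1-\eta^2-y^2}}.$$
Since $c^2(1-y^2)=2v-v^2-\gamma^2$ and $c(y-c)=\gamma^2-v$, equation (8) gives
$$\Psi'(\eta)=\frac{\gamma^2}{c^3}\int_{y^2<1-\eta^2}\frac{(v^2-2v+\gamma^2)(v-\gamma^2)}{v\,(v^2-\eta^2\gamma^2)}\cdot\frac{dy}{\sqrt{1-\eta^2-y^2}}.$$
The rational function has the partial fraction expansion
$$1+\frac{\gamma^2}{\eta^2v}+\frac{\gamma(1+\eta^2)-2\eta}{2\eta^2}\cdot\frac{\eta-\gamma}{v-\eta\gamma}-\frac{\gamma(1+\eta^2)+2\eta}{2\eta^2}\cdot\frac{\eta+\gamma}{v+\eta\gamma}.$$
For $q>c\sqrt{1-\eta^2}$ we have the standard integral
$$\frac1\pi\int_{y^2<1-\eta^2}\frac{dy}{(q-cy)\sqrt{1-\eta^2-y^2}}=\frac1{\sqrt{q^2-c^2(1-\eta^2)}}.$$
For $q=1$, the square root on the right is $S:=\sqrt{\gamma^2+c^2\eta^2}$, and $\gamma<S<1$. For $q=1\mp\eta\gamma$, it is $|\eta\mp\gamma|$. Therefore
$$\frac{c^3}{\pi\gamma^2}\Psi'(\eta)=\begin{cases}1-\gamma-\dfrac{\gamma(S-\gamma)}{\eta^2S},&\eta<\gamma,\\[2ex]1+\dfrac{\gamma^2}{\eta^2S}-\dfrac2\eta,&\eta>\gamma.\end{cases}$$
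For $\eta\le\gamma$, integrating the first line gives
$$\frac{c^3}{\pi\gamma^2}\Psi(\eta)=(1-\gamma)\eta-\frac{S-\gamma}\eta=c^2\eta\left(\frac1{1+\gamma}-\frac1{S+\gamma}\right)<0.$$
For $\eta>\gamma$ we have $\gamma^2/S<\gamma<\eta$, so the second line is less than $1-1/\eta<0$. Hence $\Psi$ stays negative. ∎

**Step 3: a monotone ratio.**

**Lemma 7.** *The ratio $\kappa_\tau/\kappa_0$ is strictly increasing on $(-1,0)$ and on $(c,1)$.*

*Proof.* On both intervals $r:=t/y$ is positive and increasing, because
$$(\log r)'=\frac c{y(y-c)}+\frac c{1-cy}>0.$$
Since $t<y$, we have $r>1$ on $(-1,0)$ and $r<1$ on $(c,1)$. Substituting $z=|y|u$ in (4) gives
$$\frac{\kappa_\tau}{\kappa_0}=\frac{\gamma^2}{(1-cy)^2}\,H(r,|y|),$$
where, for $0<\zeta<1$,
$$H(r,\zeta)=\frac{\int_0^\infty q_\zeta(u)\frac{r\,du}{u^2+r^2}}{\int_0^\infty q_\zeta(u)\frac{du}{u^2+1}},\qquad q_\zeta(u)=\left(\frac{1+u^2}{1+\zeta^2u^2}\right)^k.$$
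The numerator equals $\int_0^\infty q_\zeta(ru)\,du/(1+u^2)$, and $q_\zeta$ is increasing. So $H$ increases in $r$.

Also, $H$ is the mean of $r(u^2+1)/(u^2+r^2)$ under the density proportional to $q_\zeta(u)/(1+u^2)$. For $\zeta'>\zeta$ the ratio $q_{\zeta'}/q_\zeta$ decreases in $u$, so this law decreases stochastically in $\zeta$. The averaged function decreases in $u$ when $r<1$ and increases when $r>1$. Hence $H$ increases in $\zeta$ when $r<1$ and decreases in $\zeta$ when $r>1$.

On each of the two intervals, $H(r,|y|)$ therefore increases in $y$. The prefactor is strictly increasing, which proves the lemma. ∎

**Step 4: unimodal histograms.** This step is a sign-change argument in the style of [16]. Let $y^*$ be a mode of $h$. If $h$ is monotone, then (6) forces it to be constant, so we may take $y^*\in(-1,1)$.

Let $K_\tau(y)=\int_{-1}^y\kappa_\tau$. Then $K_0<0$ on $(-1,1)$ and $K_0(1)=0$. The function $K_\tau$ decreases up to $c$ and then increases to a value that is negative by Lemma 6. So $K_\tau<0$ on $(-1,1]$. Put
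$$\lambda=K_\tau(y^*)/K_0(y^*)>0,\qquad \Pi=\lambda K_0-K_\tau .$$
Then $\Pi(-1)=\Pi(y^*)=0<\Pi(1)$.

The derivative $\Pi'=\lambda\kappa_0-\kappa_\tau$ is positive on $(0,c)$. By Lemma 7, it can change sign only from negative to positive on $(-1,0)$, and only from positive to negative on $(c,1)$. So $\Pi$ strictly decreases, then strictly increases, then strictly decreases, where the outer pieces may be empty. It is negative on the first piece and positive on the last, so $y^*$ lies on the middle piece. Hence
$$\Pi<0\ \text{ on }(-1,y^*),\qquad \Pi>0\ \text{ on }(y^*,1].$$

Every superlevel set of $h$ of positive length is an interval with endpoints $y_1\le y^*\le y_2$. The integral of $\Pi'$ over it is $\Pi(y_2)-\Pi(y_1)>0$. Integrating over levels gives $\int h\,(\lambda\kappa_0-\kappa_\tau)\,dy>0$. Together with (6), this proves (7). ∎

### A.2 Proof of Theorem 2

All three hypotheses are invariant under translation. In cases (a) and (b) we place a best single threshold at $0$ and show that $h$ is unimodal. We use Prékopa's theorem [17]: integrating a jointly log-concave function over one variable gives a log-concave function.

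**Case (a).** Since $(\log s)''=-s/2\ge-1/2$, the function $\rho=f/s$ is log-concave. Hence $\rho(x-\delta)\rho(x+\delta)$ is log-concave in $(x,\delta)$. Being even in $\delta$, it is nonincreasing in $\delta\ge0$.

Put $u=e^v$ in (3). Then
$$\delta=2\operatorname{arsinh}\exp\!\big(\tfrac v2+\log\cosh\tfrac x2\big)$$
is convex in $(x,v)$, because $z\mapsto\operatorname{arsinh}e^z$ is convex and increasing. So $\rho(x-\delta)\rho(x+\delta)$ is log-concave in $(x,v)$. The remaining factor $e^v(1+e^v)^{-k-3}$ is also log-concave. By Prékopa's theorem $h$ is log-concave in $x$, and hence unimodal.

**Case (b).** Let $\tau'$ be the question in the hypothesis. Put $c'=\tanh(\tau'/2)$ and $N=\alpha_1+\alpha_2$. Then
$$f(x)\propto e^{(\alpha_1-\alpha_2)x/2}\,s_{\tau'}^{N/2},\qquad F\propto e^{(\alpha_1-\alpha_2)x}\,(1/s_{\tau'}+A)^{-N}.$$
Substitute $u=As$ in (2), and use $e^x=(1+y)/(1-y)$ and $s/s_{\tau'}=(1-c'y)^2/(1-c'^2)$. This gives
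$$h\propto(1+y)^{2\alpha_1-2}(1-y)^{2\alpha_2-2}\int_0^\infty(1+u)^{-k-1}\left(\frac{(1-c'y)^2}{1-c'^2}+u\right)^{-N}du .$$
If $c'=0$, this is unimodal. Otherwise use the monotone coordinate $\xi=\log(1-c'y)$. Each of $1\pm y$ is a constant multiple of $|e^\xi-d|$ for some $d>0$, and
$$(\log|e^\xi-d|)''=-\frac{de^\xi}{(e^\xi-d)^2}<0.$$
Both exponents are nonnegative, so the prefactor is log-concave in $\xi$. After the substitution $u=e^v$, the integrand is log-concave in $(\xi,v)$. So $h$ is log-concave in $\xi$, and hence unimodal.

**Case (c).** Place the center of symmetry at $0$. Then $h$ is even. Since $7/8<\log(1+\sqrt2)$, it is supported on $|y|\le\sqrt2-1$. By (5) and reflection, it suffices to show that
$$\kappa_\tau(y)+\kappa_\tau(-y)<0\qquad\text{for }\tau>0\text{ and }0<y\le\sqrt2-1.$$
This is clear for $y\le c$.

For $y>c$, put $t_\pm=(y\pm c)/(1\pm cy)$, so that $0<t_-<t_+$. Let $\chi_k(t)$ be the right side of (4) with $y$ held fixed. We need $\chi_k(t_+)>\chi_k(t_-)$. Both $(z^2+t_-^2)/(z^2+t_+^2)$ and $(z^2+y^2)/(z^2+1)$ increase in $z$. By Chebyshev's association inequality, $\chi_k(t_+)/\chi_k(t_-)$ increases in $k$, so it suffices to treat $k=1$.

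Direct integration gives $\chi_1(t)=(1-t)(t+y^2)$ for $t>0$. Thus $\chi_1(t_+)>\chi_1(t_-)$ exactly when $t_++t_-<1-y^2$. This holds because
$$t_++t_-=\frac{2y(1-c^2)}{1-c^2y^2}<2y\le1-y^2.\qquad∎$$

### A.3 Proof of Theorem 4

For a measure $\nu$ of mass at most $1$, put
$$I_\nu(x)=\int s_\tau(x)\,\nu(d\tau),\qquad L(\nu)=\frac8{\sqrt\pi}\int f^2I_\nu^{-1/2}\,dx.$$

**The limiting error.** Substituting $A=u/k$ and $B=v/k$ in (1) gives
$$\sqrt k\,\mathcal E=\frac4\pi\int_{\mathbb R}\int_0^\infty\!\!\int_0^k\frac{F(x,u/k)}{(u+v)\sqrt{v(1-v/k)}}\prod_i\frac{1-vs_{\tau_i}/k}{1+us_{\tau_i}/k}\,dv\,du\,dx .$$
Any sequence of designs has a subsequence whose empirical measures $\nu_k$ converge vaguely to some $\nu$. Along it, the integrand tends almost everywhere to $f^2e^{-(u+v)I_\nu}/((u+v)\sqrt v)$. The integral of this limit over $u,v$ is $2f^2\sqrt{\pi/I_\nu}$. By Fatou's lemma,
$$\liminf\sqrt k\,\mathcal E\ge L(\nu).$$

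Now suppose the designs use finitely many fixed thresholds. We claim that then $\sqrt k\,\mathcal E\to L(\nu)$. Here $I_{\nu_k}\ge c_1e^{-|x|}$ for some $c_1>0$, and
$$\prod_iR_{\tau_i}\le\exp\Big(-kI_{\nu_k}\frac{A+B}{1+A}\Big).$$
Log-concavity gives $F\le f^2$. It also gives $\int f^2e^{|x|/2}<\infty$, since $fe^{\pm x/4}$ are log-concave and integrable, hence bounded. So dominated convergence applies on $\{A\le1,\ B\le\frac12\}$.

The complement contributes at most $\int\sqrt k\,e^{-kI_{\nu_k}/2}\,d\mu$. This integrand tends to $0$ and is at most $c_1^{-1/2}e^{|x|/2}$. That bound is $\mu$-integrable, because under $\mu$ the variable $x$ is the average of two independent utilities. The claim follows.

**The dichotomy.** Write $\nu^\tau$ for the unit mass at $\tau$. A vague limit of unit masses is a unit mass or zero, so the above gives $\sqrt k\,\mathcal E_k^{\rm single}\to L(\nu^0)$. Convexity of $I\mapsto I^{-1/2}$ gives
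$$L(\nu)\ge L(\nu^0)+\frac4{\sqrt\pi}\Big(J(0)-\int J\,d\nu\Big),$$
which proves the first alternative. If $J(\tau)>J(0)$, then $L((1-\epsilon)\nu^0+\epsilon\nu^\tau)$ has derivative $\frac4{\sqrt\pi}(J(0)-J(\tau))<0$ at $\epsilon=0$. This proves the second.

**Beta approval rates.** In the notation of Appendix A.2, $J(\tau)=\int g\,s_\tau\,dx$ with
$$g=f^2s^{-3/2}\propto(1+y)^{2\alpha_1-3/2}(1-y)^{2\alpha_2-3/2}(1-c'y)^{-2N}.$$
If $\min\{\alpha_1,\alpha_2\}<3/4$, then $g$ tends to infinity in one tail, so $J$ is unbounded.

Otherwise $g$ is bounded, and it is unimodal by the argument of case (b). We have $J'(\tau)=\int g's_\tau\,dx$, and $J'(0)=0$ by the choice of origin. So either $g$ is constant, or $g'$ changes sign once, from positive to negative, at some $x^*$. In the first case $J$ is constant. In the second, $s_\tau/s$ increases in $x$ for $\tau>0$, so
$$J'(\tau)\le\frac{s_\tau(x^*)}{s(x^*)}\,J'(0)=0.$$
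Similarly $J'(\tau)\ge0$ for $\tau<0$. Hence $0$ maximizes $J$.

**Gaussian and uniform utilities.** The origin is the center of symmetry. Since $s''=s(1-\frac32s)$,
$$J''(0)=\int f^2\big(\cosh\tfrac x2-\tfrac32\operatorname{sech}\tfrac x2\big)\,dx.$$
The bracket increases in $|x|$, so positivity of $J''(0)$ is preserved when $f$ is stretched.

For a Gaussian with standard deviation $2$, let $Z$ be standard normal and use $\cosh z\ge1+z^2/2$. Then $J''(0)/\int f^2$ is at least
$$e^{1/4}-\tfrac32\,\mathbb E\big[(1+Z^2/4)^{-1}\big]=e^{1/4}-3\sqrt{2\pi}\,e^2\,\mathbb P[Z>2]>1.284-1.265>0.$$
For the uniform density on an interval of length $5$, $J''(0)$ has the sign of $\sinh\frac54-\frac32\arctan\sinh\frac54>1.60-1.52>0$. ∎

### A.4 Proof of Theorem 5

Here $x$ is uniform on $[0,a]$, and $C$ denotes universal constants.

**Lower bound.** We use a two-point argument in the style of [18]. Let $p_\omega(x)$ be the probability of the response sequence $\omega$, and put $\Lambda=\int_0^a\sum_\omega|p_\omega'|\,dx$. Any ranking rule has $P_k(x,x)=0$, so
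$$P_k(x,x+d)\le\sum_\omega|p_\omega(x+d)-p_\omega(x)|.$$
Hence $\int_0^{a-d}P_k(x,x+d)\,dx\le d\Lambda$, and
$$\mathcal E\ge\frac2{a^2}\int_0^a(a-d-d\Lambda)_+\,\mathrm dd=\frac1{1+\Lambda}.$$

Within batch $j$, the law of the responses given their count does not depend on $x$, and there are $b_j+1$ possible counts. By induction, the histories $\omega$ of the first $j$ batches satisfy
$$\sum_\omega\sup_xp_\omega(x)\le M_j. \tag{9}$$
Each $p_\omega$ is log-concave, so $\int|p_\omega'|\le2\sup p_\omega$. Thus $\Lambda\le2M_m$.

The score $p_\omega'/p_\omega$ is a sum of martingale differences, so the Fisher information at $x$ is $\sum_i\mathbb E_x\,\sigma'(x-\tau_i)$. By (9) and $\int\sigma'=1$, a rating in batch $j$ contributes at most $\min\{a,M_{j-1}\}$ to its integral over $[0,a]$. The Cauchy–Schwarz inequality then gives $\Lambda\le\sqrt V$. Since $V\ge1$,
$$\mathcal E\ge\max\Big\{\frac1{3M_m},\frac1{2\sqrt V}\Big\}.$$

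**Upper bound.** We rank items by an estimate $\hat x$. Two items can be tied or misordered only if their distance is at most twice the larger of their estimation errors. Hence $\mathcal E\le16\,\mathbb E|\hat x-x|/a$.

*Search.* Start with the cell $[0,a]$. In each batch, divide the current cell into equal parts, use the interior endpoints as thresholds, and move to the part indexed by the count. Suppose all parts have length at least $1/2$, so the thresholds used are at least $1/2$ apart. Let $Z$ be the distance from $x$ to the final cell.

If $x$ lies more than $z$ above this cell, consider the batch that created the cell's upper endpoint. Some threshold at or below that endpoint received a negative rating. The case of $x$ below the cell is symmetric. A threshold at distance $d$ from $x$ gives such a wrong answer with conditional probability at most $e^{-d}$. Therefore
$$\mathbb P[Z>z]\le\frac{2e^{-z}}{1-e^{-1/2}}\le6e^{-z},\qquad \mathbb E\,e^{Z/2}\le7. \tag{10}$$

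**Lemma 8.** *Suppose fixed thresholds satisfy $v(z):=\sum_i\sigma'(z-\tau_i)\ge v_0\ge1/12$ for all $z$ in a closed cell. Then their ratings yield an estimate with $\mathbb E_x|\hat x-x|\le Cv_0^{-1/2}e^{Z/2}$, where $Z$ is the distance from $x$ to the cell.*

*Proof.* Since $|v'|\le v$, we have $v(x)\ge v_0e^{-Z}$. In particular $v\ge1/12$ on the closed $\log(12v_0)$-neighborhood $K$ of the cell. Let $\hat x$ maximize the likelihood over $K$. It is a nondecreasing function of the count $n$.

For $x$ and $x+d$ in $K$ with $d>0$, the Chernoff bound with parameter $d$ gives
$$\mathbb P_x[\hat x\ge x+d]\le\mathbb P_x\Big[n\ge\sum_i\sigma(x+d-\tau_i)\Big]\le\exp\Big(-\int_0^du\,v(x+u)\,du\Big).$$
The integral is at least $\max\{d^2/24,\ v(x)\min(d,1)^2/6\}$, and the lower tail is symmetric. Integrating over $d$ gives $\mathbb E_x|\hat x-x|\le Cv(x)^{-1/2}$, as required.

If $x$ lies at distance $d>0$ from $K$, compare it with the nearest endpoint of $K$. Since $\hat x\in K$ is stochastically increasing in $x$,
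$$\mathbb E_x|\hat x-x|\le d+C\le Ce^{d/2}=C(12v_0)^{-1/2}e^{Z/2}.\qquad∎$$

If $M_m<a$, we search in every batch, using all its ratings, and output the midpoint of the last cell. By (10), the expected error is at most $a/M_m+6\le7a/M_m$, which suffices.

Otherwise let $T\ge1$ be the first batch with $M_T\ge a$. Searching in the earlier batches gives a cell of length $\ell=a/M_{T-1}\in[1,b_T+1]$. Let $k'=\sum_{j>T}b_j$. There are two ways to continue.

- Space the thresholds of batch $T$ evenly in the cell, at distance $\Delta=a/M_T\le1$. Each point of the cell is within distance $1$ of at least $\min\{b_T,\lfloor1/\Delta\rfloor\}\ge1/(2\Delta)$ of them. Since $\sigma'(1)>1/6$, Lemma 8 applies with $v_0=1/(12\Delta)$. By (10), the expected error is at most $C\sqrt{a/M_T}$.

- If $k'\ge1$, use $\lceil\ell\rceil-1\le b_T$ ratings of batch $T$ to search down to a cell of length between $1/2$ and $1$. Place all $k'$ later thresholds at its midpoint. Lemma 8 with $v_0=k'/6$ and (10) give expected error at most $C/\sqrt{k'}$.

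Since $\sum_{j\le T}b_jM_{j-1}=M_T-1$, we have $V=a(M_T-1)+a^2k'$. So the better of the two options has expected error at most $Ca/\sqrt V$, and hence $\mathcal E\le C/\sqrt V$. ∎
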